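# Over-the-Air Federated Learning With Normalized Gradients: The Optimal Linear Convergence Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the over-the-air federated learning (FL) scheme of Fan, An, Zuo and Hu, each mobile device transmits only the direction of its local gradient. Their analysis gives a sub-linear rate for smooth losses. For strongly convex losses it gives a linear rate up to a tolerance, with a ratio that tends to one as the tolerance vanishes. We keep their transmitters and change only the processing at the server. Let $\theta_{\rm th}$ bound the angle between local and global gradients, and let $\nu$ be the noise-to-signal ratio. For losses with nondegenerate stationary points, convex or not, we prove almost sure linear convergence to an exact stationary point, with a ratio that does not depend on the condition number. If $\nu\ge\cos 2\theta_{\rm th}$, the ratio of the squared error per round approaches $(\sin^2\theta_{\rm th}+\nu)/(1+\nu)$ as the dimension grows. A strong converse shows that no server can guarantee a smaller ratio under the angle condition. For strongly convex losses we also bound the number of rounds non-asymptotically.

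**Index Terms:** Federated learning, over-the-air computation, normalized gradient, linear convergence, strong converse.

## I. Introduction

Federated learning trains a model on data that remain on mobile devices. In each round an edge server (ES) broadcasts a model, and the devices answer with local gradients. Over-the-air computation lets all devices answer at once, because the wireless channel adds their signals. The price is receiver noise, which devices of limited power cannot overcome by amplification.

Fan, An, Zuo and Hu [1] proposed that each device divide its gradient by its norm, so that the transmitted signal stays strong when the gradient becomes small. They assume that local and global gradients form an angle of at most $\theta_{\rm th}<\pi/2$, and they give two guarantees. For a smooth loss, the smallest gradient norm in $T$ rounds is $O(T^{-(1-p)})$, where $1/2<p<1$ [1, Lemma 1]. For a strongly convex loss, the optimality gap falls to a tolerance $\varepsilon$ with ratio $1-\Theta(\varepsilon)$ per round [1, Lemma 2 and Section IV-B]. The latter amounts to $O(\varepsilon^{-1}\ln(1/\varepsilon))$ rounds.

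We ask how fast the ES can learn from these same signals. It sees no loss value and no gradient norm, and every direction it sees is both biased and noisy. The answer is governed by

$$
q^*\triangleq\frac{\sin^2\theta_{\rm th}+\nu}{1+\nu}=\frac1{1+\mathrm{SINR}},\qquad \mathrm{SINR}\triangleq\frac{\cos^2\theta_{\rm th}}{\sin^2\theta_{\rm th}+\nu}.\tag{1}
$$

Thus the bias of the local gradients acts as interference in a signal-to-interference-plus-noise ratio (SINR), and the curvature of the loss does not enter.

### A. Related Works

Convergence analyses of over-the-air FL are surveyed in [2]. Second-order information is used in [3], where the devices compute it. Limits on stochastic convex optimization over Gaussian channels are derived in [4], [5], in a setting where the optimal rates are sub-linear.

The closest result in form is that of Lin, Kostina and Hassibi [6]. For one worker and a noiseless link of limited rate, they determine the asymptotic contraction factor within a class of gradient methods, with bounds that meet in high dimension. Their worker uses error feedback and gradient magnitudes, and their factor depends on the condition number $\kappa$.

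The angle condition also covers gradients with relative error $\sin\theta_{\rm th}$. Without channel noise, recent methods for that model use $O((\sqrt\kappa+\kappa\sin^2\theta_{\rm th})\ln(1/\varepsilon))$ gradients when the error is bounded away from one [7], [8]. A dependence on $\kappa$ is unavoidable for linear-span methods when the dimension grows with the number of iterations [9]. Our method leaves the linear span, and we let $T$ grow at fixed dimension. Acceleration from gradient directions is obtained in [10], using comparisons of function values that our ES cannot make. Linear convergence in spite of noise is known for bisection in one dimension [11] and for sharp functions [12].

We build on several known ideas. The geometric step rule, including its threshold $1/\sqrt2$, is that of Shor and Goffin [13]. Successive refinement through a Gaussian channel goes back to Schalkwijk and Kailath [14], and recovery from false answers by backtracking comes from [15]. Curvature is learned from rejected steps, using exact gradients, in [16]. Our matrix update is a conic perceptron with Novikoff's analysis [17], [18]. The splitting of one Gaussian observation into two independent ones is described in [19].

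### B. Contributions and Outline

- **A linear rate without convexity:** If the stationary points are nondegenerate, the model converges almost surely to one of them at a linear rate. In every dimension, the ratio is independent of $\kappa$ (Theorem 1).
- **No tradeoff between rate and tolerance:** For a smooth and strongly convex loss, $O(\ln(1/\varepsilon)\ln\ln(1/\varepsilon))$ rounds suffice. If the Hessian exists at the minimizer, $(1+o(1))\Lambda^{-1}\ln(1/\varepsilon)$ rounds suffice, with $\Lambda$ independent of $\kappa$ (Theorem 2).
- **The exact optimal ratio:** If $\nu\ge\cos2\theta_{\rm th}$, our ratio and a converse for all server policies both tend to $q^*$ in high dimension (Theorem 3 and Corollary 1). This covers every noise level when $\theta_{\rm th}\ge\pi/4$, and every angle when $\nu\ge1$.

Section II describes the system. Section III presents the method and its guarantees, Section IV proves optimality, and Section V concludes. The results are theoretical, and the proofs are collected in the appendices.

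## II. System Model

There are $K$ devices. The training loss $F:\mathbb R^N\to\mathbb R$ is a weighted average of their local losses $F_k$. Round $t$ has three steps.

- **Step 1 (Broadcast):** The ES sends a point $w^{(t)}$ to all devices.
- **Step 2 (Local Update):** Device $k$ computes a local gradient $g_k^{(t)}$ at $w^{(t)}$ and forms $x_k^{(t)}=g_k^{(t)}/\|g_k^{(t)}\|$. If $g_k^{(t)}=0$, it uses any unit vector.
- **Step 3 (Aggregation):** The ES receives $\sum_kh_kb_kx_k^{(t)}$ plus independent $\mathcal N(0,\sigma^2I)$ noise, where $\sigma>0$.

Here $h_k>0$ is the channel coefficient and $b_k\in[0,b_k^{\max}]$ is the amplification factor. Define

$$
H=\sum_kh_kb_k>0,\qquad \nu=\frac{N\sigma^2}{H^2},\qquad c=\cos\theta_{\rm th}\in(0,1].
$$

The local gradients may be any functions of the points broadcast so far and of device-side randomness. That randomness is independent of the receiver noise and of the ES's own random choices. This covers $g_k^{(t)}=\nabla F_k(w^{(t)})$ as well as mini-batches. In all upper bounds we condition on the device-side randomness.

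**Assumption 1 (Smoothness).** $F$ is bounded below and $\nabla F$ is $L$-Lipschitz.

**Assumption 2 (Limited Bias).** For all $k$ and $t$, $\langle x_k^{(t)},\nabla F(w^{(t)})\rangle\ge c\|\nabla F(w^{(t)})\|$.

**Assumption 3 (Nondegeneracy).** The set $\mathcal W^*$ of stationary points is finite and nonempty. There are $\mu,d>0$ such that distinct stationary points are at least $3d$ apart and

$$
\|\nabla F(w)\|\ge\mu\min\{\operatorname{dist}(w,\mathcal W^*),d\}\quad\text{for all }w.
$$

**Assumption 4 (Hessian at Stationary Points).** $\nabla F$ is differentiable at every point of $\mathcal W^*$.

Assumptions 3 and 4 hold for some $\mu,d$ whenever there are finitely many stationary points, each has an invertible Hessian, and $\|\nabla F\|$ stays away from zero at infinity. Saddle points are allowed. An $M$-strongly convex loss satisfies Assumption 3 with $\mu=M$ and $d=\infty$. We do not use the bounded-gradient or independence assumptions of [1].

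Put $\kappa=L/\mu\ge1$. The Hessian $A$ at a stationary point $w^*$ has singular values in $[\mu,L]$. The ES knows $H,\sigma,c,L,\mu$ and $d$, but not $A$.

A *query with $R$ repetitions* at $w$ broadcasts $w$ in $R$ consecutive rounds, averages the received signals, and divides by $H$. The reply is

$$
y=u+z,\qquad \|u\|\le1,\qquad\langle u,\nabla F(w)\rangle\ge c\|\nabla F(w)\|,\qquad z\sim\mathcal N\Big(0,\frac{\nu}{NR}I\Big).\tag{2}
$$

The broadcasts within a query are fixed in advance. Hence $u$ is determined by the history before the query, and $z$ is independent of that history. We call $\hat y=y/\|y\|$ the *hint* at $w$.

For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms, and $\langle\cdot,\cdot\rangle$ is the trace inner product.

## III. Convergence Analysis

Suppose the ES knew $A$ and the gradient norm. A step along $-A^{-1}y$ would then move the gradient along $-y$. By (2), a suitable step length would multiply its mean squared norm by at most $1-c^2/(1+\nu)=q^*$. Our method approaches this ratio without either piece of knowledge.

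### A. The Method at the Edge Server

Fix a slack $\delta\in(0,1/20)$ and a confidence parameter $\alpha\in(0,1)$. Throughout, $C$ denotes positive constants that depend only on $c$ and $\delta$. Define

$$
m=\Big\lceil\frac{12}{c^2\delta^2}\Big\rceil,\qquad\gamma=\frac\delta m,\qquad s_0^2=\frac{\delta^2c^2}{8\ln(40/(\delta c\gamma))},\qquad N_0=\frac1{\delta s_0^2},
$$

$$
R=\big\lceil\delta\nu\max\{1,N_0/N\}\big\rceil,\qquad\psi=(1-4\delta)\min\Big\{\frac c{\sqrt{1+\nu/R}},\frac1{\sqrt2}\Big\},
$$

$$
\beta=\sqrt{1-\psi^2},\qquad\rho=4\beta^m,\qquad\Lambda=\frac{1-4\delta}R\ln\frac1{\beta^2}.
$$

The number $\Lambda$ will be the convergence exponent. It does not involve $L$ or $\mu$. Note that $N_0=O(\delta^{-3}c^{-2}\ln(1/(\delta c)))$.

**Lemma 1.** For every $N$, $\Lambda\ge1/(C(1+\nu))$. If $N\ge N_0$, then

$$
\Lambda\ge(1-20\delta)\ln\frac1{\max\{q^*,1/2\}}.\tag{3}
$$

Moreover, $\beta^m\le1/8$ and $2^{-m/2}\le\rho\le\min\{1/2,\beta^{(1-\delta)m}\}$.

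*Proof:* See Appendix A. ∎

**1) Search.** The fast part of the method keeps a stack of balls, which initially holds one input ball. A *block* acts on the top ball, with center $v$ and radius $r'$. It sets $v_0=v$ and performs

$$
v_{i+1}=v_i-\psi r_i\hat y_i,\qquad r_i=4r'\beta^i,\qquad i=0,\dots,m-1,\tag{4}
$$

where $\hat y_i$ is a unit hint obtained for $v_i$. If $\|v_m-v\|\le2r'$, the block *accepts* and pushes the ball with center $v_m$ and radius $\rho r'$. Otherwise it *rejects* and pops the top ball, unless that is the input ball. The search returns the center of the final top ball.

Relative to a target $x$, call $\hat y_i$ *false* if

$$
\|v_i-x\|>\delta r_i\quad\text{and}\quad\langle\hat y_i,v_i-x\rangle<\psi\|v_i-x\|.
$$

**Lemma 2.** Let the input ball have radius $r$ and contain $x$. If $n$ blocks are run and at most $f$ hints are false, the result is within $5r\rho^{\,n-3f}$ of $x$. Whatever the hints are, all visited points lie within $12r/\psi$ of the input center.

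*Proof:* See Appendix B. ∎

**2) Probe.** The slow part of the method certifies progress. Let $\omega=c/4$. A *probe of radius $D$* starts at the current point $w$ and takes steps $p\leftarrow p-\eta\hat y$, where $\hat y$ is the hint at $p$ and $\eta=\omega^2D/(128\kappa)$.

The probe *exits* as soon as $\|p-w\|>D$, and $p$ then becomes the current point. If it has not exited after $\lceil7D/(\omega\eta)\rceil\le C\kappa$ steps, it *halts*, and the current point remains $w$. To *settle at radius $D$* means to repeat such probes until one halts.

The $i$th probe step of the entire run uses $\lceil8c^{-2}\nu\ln(8i^2/\alpha)\rceil$ repetitions. It is *reliable* if $\langle\hat y,\nabla F(p)\rangle\ge\omega\|\nabla F(p)\|$.

**Lemma 3.** Let Assumptions 1–3 hold. The $i$th probe step is unreliable with probability at most $\alpha/(4i^2)$. A probe of radius $D\le d/(10\kappa)$ whose steps are all reliable has the following properties.

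(a) If it halts, then $\operatorname{dist}(w,\mathcal W^*)\le2\kappa D$.

(b) If it exits, then $F$ decreases by at least $\frac\omega2\sum_p\eta\|\nabla F(p)\|\ge\omega\mu D^2/32$. The sum runs over the starting points of its steps.

*Proof:* See Appendix C. ∎

**3) Learning the coordinates.** The search runs in coordinates $v=Bw$. When it fails, the ES locates the stationary point slowly and then uses the stored replies to correct $B$.

**Algorithm 1.** Choose $0<D_1\le d/(10\kappa)$. Put $D_{j+1}=2^{-j^2}D_j$ and $D_j'=2^{-3j^2}D_j$. Let $n_j$ be the least integer with $\rho^{(1-3\delta)n_j}\le2^{-j^2-j}$. Set $W=0\in\mathbb R^{N\times N}$. From $w^{(1)}$, settle at radius $D_1$ and call the result $w_1$. Epoch $j=1,2,\dots$ proceeds as follows.

1. Obtain $B$ from a singular value decomposition of $W$ by raising all singular values below $1$ to $1$. Run $n_j$ blocks of the search from the ball with center $Bw_j$ and radius $3\kappa\|B\|D_j$. The hint for $v$ comes from a query with $R$ repetitions at $B^{-1}v$. Let $w'$ be $B^{-1}$ times the result. If $\|w'-w_j\|>3\kappa D_j$, reset $w'$ to $w_j$.
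2. From $w'$, run up to $\lceil96\kappa^3/\omega\rceil$ probes of radius $D_{j+1}$. If one halts, let $w_{j+1}$ be the current point and end the epoch.
3. Otherwise the epoch *fails*. From the current point, settle successively at radii $D_j,D_j/2,\dots,D_j'$, and call the result $w_{j+1}$. Round $w_{j+1}$ to a nearest point $\hat w$ of the lattice $(D_j'/\sqrt N)\mathbb Z^N$. Form the matrix $S$ in (5). If $\langle S,B\rangle<0$, set $W\leftarrow W+S/\|S\|_*$.

The output $\bar w^{(T)}$ after $T$ rounds is the latest $w_j$, or $w^{(1)}$ if there is none yet.

To define $S$, let $p_i$, $y_i$ and $r_i$ be the broadcast points, replies and radii of all queries in Step 1. Query $i$ is *far* if $\|B(p_i-\hat w)\|>\delta r_i$. The ES draws independent $\zeta_i\sim\mathcal N(0,\frac\nu{NR}I)$ and sets, for far queries,

$$
\xi_i=\frac{p_i-\hat w}{\|B(p_i-\hat w)\|},\qquad e_i=B\xi_i,\qquad\chi_i=\mathbf 1\{\langle y_i+\zeta_i,e_i\rangle<(1-2\delta)c\},
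$$

$$
S=\sum_{i\ \rm far}\chi_i\big(y_i-\zeta_i-(1-\delta)c\,e_i\big)\xi_i^{\mathsf T}.\tag{5}
$$

The copy $y_i+\zeta_i$ selects the replies that contradict $B$. The copy $y_i-\zeta_i$, whose noise is independent, supplies the correction. The selection therefore does not bias the noise in $S$.

Under Assumption 4, fix $r_*\in(0,\infty]$ such that every stationary point $w^*$, with Hessian $A$, satisfies

$$
\|\nabla F(w)-A(w-w^*)\|\le\frac{\delta c\mu}{16}\|w-w^*\|\quad\text{whenever }\|w-w^*\|\le r_*.\tag{6}
$$

Call epoch $j$ *regular* if its probe steps are reliable and a single stationary point $w^*$ satisfies both $\|w_j-w^*\|\le2\kappa D_j$ and $\|w_{j+1}-w^*\|\le2\kappa D_{j+1}$.

**Lemma 4.** Let Assumptions 1–4 hold, and let $j\ge C(1+\ln\kappa+\ln^+(D_1/r_*))$. Outside an event of probability at most

$$
\pi_j=3N^2(7\kappa N)^N\exp\big(-j/(CN^4\kappa^2)\big),
$$

the following is true. If epoch $j$ is regular and fails, then

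$$
\langle S,B\rangle<0\qquad\text{and}\qquad\langle S,A\rangle\ge\frac{\delta c\mu}{10}\|S\|_*.\tag{7}
$$

Furthermore, on any run in which all failed epochs $j\ge j_0$ satisfy (7) with the same $A$, at most $C(\kappa j_0+N\kappa^2)$ epochs fail.

*Proof:* See Appendix D. ∎

### B. Case I: Smooth Loss Function Without Convexity

**Theorem 1.** Under Assumptions 1–4, the output of Algorithm 1 converges almost surely to a stationary point $w^*$, and

$$
L^{-2}\|\nabla F(\bar w^{(T)})\|^2\le\|\bar w^{(T)}-w^*\|^2\le\exp\big(-\Lambda T+O(T^{2/3})\big).\tag{8}
$$

The implied constant may depend on the instance and on the run.

*Proof:* See Appendix E. ∎

**Remark 1.** Lemma 1 of [1] gives a polynomial bound for the best iterate. Theorem 1 gives an exponential bound for the current output, at the price of Assumptions 3 and 4. As in [1], the limit need not be a minimizer.

### C. Case II: Smooth and Strongly Convex Loss Function

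**Theorem 2.** Let Assumptions 1 and 2 hold, and let $F$ be $M$-strongly convex with minimizer $w^*$. Run Algorithm 1 with $\mu=M$ and $D_1\ge\|w^{(1)}-w^*\|$. With probability at least $1-\alpha$, the following holds for all $\varepsilon>0$ with $\ell\triangleq\ln(2L\kappa^2D_1^2/\varepsilon)\ge1$. We have $F(\bar w^{(T)})-F(w^*)\le\varepsilon$ whenever

$$
T\ge\frac\ell\Lambda+C(1+\nu)X\ln\frac{2X}\alpha,\tag{9}
$$

where $X=\kappa^4\ell$. If Assumption 4 also holds, one may take $X=\min\{\kappa^4\ell,\,Q\ell^{2/3}\}$, where

$$
Q=N^5\kappa^7\ln(2N\kappa/\alpha)+\kappa^5\ln^+(D_1/r_*).
$$

*Proof:* See Appendix E. ∎

**Remark 2.**

- The algorithm does not use $\varepsilon$, so one run reaches every tolerance. The first bound needs no assumption beyond those of [1, Lemma 2].
- Under Assumption 4, the second term of (9) is $o(\ell)$ as $\varepsilon\to0$. The condition number then leaves the leading term altogether, whereas acceleration reduces its effect to $\sqrt\kappa$ at best. For ridge regression, $r_*=\infty$.
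- The polynomial $Q$ is large and has not been optimized. The theorem identifies the high-accuracy cost and does not claim an advantage for short runs.

## IV. Minimization of FL Training Loss

We now optimize over everything the ES controls. A *policy* chooses broadcast points, amplification factors $b_k^{(t)}\in[0,b_k^{\max}]$ and outputs from the past received signals. It may be randomized and may use unlimited computation. In this section, $\nu$ and $q^*$ are evaluated at $b_k=b_k^{\max}$.

### A. A Limit for Every Policy

Let $N\ge2$, let $V_n$ be the volume of the unit ball of $\mathbb R^n$, and put $\lambda_N=NV_{N-1}^{2/(N-1)}/(2\pi\mathrm e)$. Stirling's formula gives $\lambda_N\to1$.

**Theorem 3.** Fix $\theta\in[0,\theta_{\rm th}]$ and let $F_k(w)=F(w)=\frac\mu2\|w-w^*\|^2$. There is a law for the local gradients, satisfying Assumption 2, with the following property. For every policy and almost every $w^*$ in the unit ball, almost surely

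$$
\liminf_{T\to\infty}\|\bar w^{(T)}-w^*\|^{2/T}\ge q_N(\theta)\triangleq\frac{(\lambda_N\sin^2\theta+\nu)^{1-1/N}\,\nu^{1/N}}{1+\nu}.\tag{10}
$$

For $\theta=0$, the local gradients are exact. For $\theta>0$, they are unbiased stochastic gradients, common to all devices and redrawn in each round.

*Proof:* See Appendix F. ∎

### B. The Optimal Ratio and Amplification Factors

Fix $L,\mu$ and $d$. Let $\Lambda^{\rm opt}$ be the supremum of the numbers $\Lambda'$ for which some policy achieves

$$
\limsup_{T\to\infty}\frac1T\ln\operatorname{dist}(\bar w^{(T)},\mathcal W^*)^2\le-\Lambda'
$$

almost surely on every instance satisfying Assumptions 1–4.

**Corollary 1.** Fix $\theta_{\rm th}$ and $\nu_0>0$. As $N\to\infty$,

$$
\Lambda^{\rm opt}=(1+o(1))\ln\Big(1+\frac{\cos^2\theta_{\rm th}}{\sin^2\theta_{\rm th}+\nu}\Big),
$$

uniformly in $L,\mu,d$ and $\nu\ge\max\{\nu_0,\cos2\theta_{\rm th}\}$. Algorithm 1 attains this value with $b_k=b_k^{\max}$. The same holds for the subclass of strongly convex losses.

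*Proof:* The condition $\nu\ge\cos2\theta_{\rm th}$ is equivalent to $q^*\ge1/2$. For the lower bound, use Theorem 1 and (3), letting $\delta\to0$ slowly enough that $N\ge N_0$. For the upper bound, Theorem 3 gives

$$
\Lambda^{\rm opt}\le\ln\frac1{q_N(\theta_{\rm th})}\le\ln\frac1{q^*}+\frac{|1-\lambda_N|+1/N}\nu.
$$

The last term is uniformly $o(\ln(1/q^*))$, because $\ln(1/q^*)\ge c^2/(1+\nu)$. ∎

**Remark 3.**

- The experiments of [1] use $\theta_{\rm th}=\pi/3$, for which Corollary 1 covers every $\nu>0$. At $\nu=1$, for example, $q^*=7/8$ for every condition number.
- For $\theta_{\rm th}>0$, the matching converse uses deviations that vary over time and are correlated across devices. For fixed local losses with exact gradients, Theorem 3 bounds the exponent by $\ln(1+1/\nu)$. When $\nu\ge1$, our exponent is within a factor $C$ of this bound for every $N\ge2$. It matches the bound in high dimension if also $\theta_{\rm th}=0$.
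- For $\nu<\cos2\theta_{\rm th}$, we only place the optimal high-dimensional ratio between $q^*$ and $1/2$.

## V. Conclusion

Normalized gradients sent over a noisy multiple-access channel suffice for exact linear convergence to a nondegenerate stationary point, with a ratio that is independent of the condition number. When the SINR in (1) is at most one, the best ratio in high dimension is $1/(1+\mathrm{SINR})$. Three questions remain open: the exact ratio at higher SINR, the exact ratio for fixed heterogeneous local losses, and the true size of the second term in (9).

## Appendix A: Proof of Lemma 1

The choice of $R$ gives $\nu/R\le1/\delta$, $\nu/(NR)\le s_0^2$ and $R\le C(1+\nu)$. Hence $c^2\delta/4\le\psi^2\le1/2$. Since $\ln(1/\beta^2)\ge\psi^2$, the first claim follows. Also,

$$
m\ln(1/\beta)\ge m\psi^2/2\ge3/(2\delta)\ge(\ln4)/\delta.
$$

Together with $\beta^2\ge1/2$, this proves the claims on $\beta^m$ and $\rho$.

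Now let $N\ge N_0$, so that $R=\lceil\delta\nu\rceil$. Write $\phi(x)=-\ln(1-x)$ and $x_0=\min\{c^2/(1+\nu),1/2\}$. We must show that $\Lambda\ge(1-20\delta)\phi(x_0)$.

If $R=1$, then $(1-8\delta)x_0\le\psi^2\le x_0$. On $[0,1/2]$ we have $\phi'\le2$ and $\phi(x)\ge x$. Thus $\phi(\psi^2)\ge(1-16\delta)\phi(x_0)$, and the claim follows.

If $R\ge2$, then $\delta\nu>1$. Hence $\nu/R\ge1$ and $x_0=c^2/(1+\nu)\le\delta$. Using $R+\nu\le(1+\delta)(1+\nu)$ and $x_0\ge(1-\delta)\phi(x_0)$, we get

$$
\Lambda\ge\frac{(1-4\delta)^3c^2}{R+\nu}\ge\frac{(1-12\delta)(1-\delta)}{1+\delta}\phi(x_0)\ge(1-20\delta)\phi(x_0).\qquad∎
$$

## Appendix B: Proof of Lemma 2

Call a ball *good* if it contains $x$, and call a block *clean* if it has no false hint.

**One clean block.** Put $d_i=\|v_i-x\|$ and $r_m=\rho r'$. If $d_i>\delta r_i$, then (4) gives

$$
d_{i+1}^2\le d_i^2-2\psi^2r_id_i+\psi^2r_i^2.\tag{11}
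$$

We claim that $d_i\le r_i$ implies $d_{i+1}\le r_{i+1}$. If $d_i\le\delta r_i$, this follows from $\delta+\psi\le1/\sqrt2\le\beta$. Otherwise (11) applies. Its right-hand side is convex in $d_i\in[0,r_i]$, so it is at most $\max\{\psi^2,1-\psi^2\}r_i^2=r_{i+1}^2$.

If instead $d_i>r_i$ for all $i<m$, then (11) gives $d_{i+1}^2\le d_i^2-\psi^2r_id_i$. Thus $d_{i+1}\le d_i-\psi^2r_i/2$, and

$$
\|v_m-v_0\|\ge d_0-d_m\ge2r'(1+\beta)(1-\beta^m)>2r'.
$$

In this case the block rejects. Two facts follow.

- A clean block that accepts has $d_i\le r_i$ for some $i<m$. Hence it pushes a good ball.
- A clean block on a good ball has $\|v_m-v_0\|\le r'+\rho r'\le2r'$. Hence it accepts.

**Counting blocks.** Only unclean blocks push bad balls, and every clean rejection pops a bad ball. So the number of clean rejections is at most the number of unclean acceptances. There are therefore at most $f$ rejections in total.

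Give the input ball depth $0$. The final depth is at least $n-2f$, and the stack holds at most $f$ bad balls. So some good ball in the stack has depth $g\ge n-3f$. The centers at depths $i$ and $i+1$ are at most $2r\rho^i$ apart. The result is therefore within $r\rho^g+\sum_{i\ge g}2r\rho^i\le5r\rho^g$ of $x$.

Finally, all centers lie within $4r$ of the input center. The path of one block has length at most $4r\psi/(1-\beta)\le8r/\psi$. This proves the last claim. ∎

## Appendix C: Proof of Lemma 3

We use Gaussian concentration: a $1$-Lipschitz function of $z\sim\mathcal N(0,s^2I)$ exceeds its mean by $a>0$ with probability at most $\exp(-a^2/(2s^2))$.

In the $i$th probe step, $Ns^2\le c^2/(8\ln(8i^2/\alpha))\le1$, and so $\mathbb E\|y\|\le\sqrt2$. Each of the events $\|y\|>2$ and $\langle z,\nabla F(p)\rangle<-\frac c2\|\nabla F(p)\|$ has probability at most $\alpha/(8i^2)$. Outside them, the step is reliable. By smoothness, a reliable step satisfies

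$$
F(p-\eta\hat y)\le F(p)-\omega\eta\|\nabla F(p)\|+L\eta^2/2.\tag{12}
$$

**Part (a).** Suppose that $g=\|\nabla F(w)\|>2LD$. In the ball of radius $D$ around $w$, the gradient norm lies in $[g/2,3g/2]$. Since $L\eta\le\omega g/2$, each step lowers $F$ by at least $\omega\eta g/4$. The steps of a halting probe would thus lower $F$ by at least $7Dg/4$. But $F\ge F(w)-3Dg/2$ in the ball, a contradiction.

Hence $g\le2LD<\mu d$, and Assumption 3 gives the claim.

**Part (b).** For each starting point $p$ of a step, put $a_p=\|p-w\|$. Since the probe exits, the intervals $[a_p,a_p+\eta]$ cover $[0,D]$.

At most one stationary point lies within $5D/4$ of $w$. So the points $p$ within $D/4$ of $\mathcal W^*$ have their values $a_p$ in a single interval of length $D/2$. Their intervals $[a_p,a_p+\eta]$ cover a length of at most $D/2+\eta\le3D/4$.

At least $D/(4\eta)$ steps therefore start at points with $\|\nabla F(p)\|\ge\mu D/4$. This gives $\sum_p\eta\|\nabla F(p)\|\ge\mu D^2/16$. There are at most $8D/(\omega\eta)$ steps, so the quadratic terms in (12) total at most $4LD\eta/\omega=\omega\mu D^2/32$. This is at most half of the total linear decrease, which proves (b). ∎

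## Appendix D: Proof of Lemma 4

**1) Size of $W$.** By construction, $\|B^{-1}\|\le1$ and $\|W-B\|\le1$. An update $G=S/\|S\|_*$ is made only if $\langle G,B\rangle<0$. Hence $\langle G,W\rangle\le1$ and

$$
\|W+G\|_F^2\le\|W\|_F^2+3.\tag{13}
$$

In particular, $\|B\|\le\sqrt{3j}$ in epoch $j$. Step 1 of that epoch makes $\bar n=mn_j$ queries. Since $\rho\ge2^{-m/2}$, we have $\bar n\ge2j^2$.

**2) The exceptional event.** Condition on the history before epoch $j$. We may assume that $w_j$ is within $2\kappa D_j$ of a stationary point $w^*$, which is then determined. If the epoch is regular and fails, Lemma 3(a) and the rounding give

$$
\|\hat w-w^*\|\le2\kappa D_j'+D_j'/2\le3\kappa D_j'.\tag{14}
$$

At most $(7\kappa N)^N$ lattice points lie within $3\kappa D_j'$ of $w^*$. Fix one of them in the role of $\hat w$, and regard $\zeta_i$ as drawn together with query $i$. Then $u_i$, $\xi_i$, $e_i$ and the property of being far are all determined before $(z_i,\zeta_i)$ is drawn. Also, $\|e_i\|=1$ and $1/\|B\|\le\|\xi_i\|\le1$.

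Call a far query *typical* if

$$
|\langle z_i,e_i\rangle|\le\frac{\delta c}2,\qquad|\langle\zeta_i,e_i\rangle|\le\frac{\delta c}2,\qquad\|y_i\|\le(1+\delta)\sqrt{1+\nu/R}.
$$

Conditionally on the past, $\mathbb E\|y_i\|\le\sqrt{1+\nu/R}$. By Gaussian concentration, a far query is atypical with conditional probability at most $5\exp(-\delta^2c^2/(8s_0^2))=\delta c\gamma/8$. By the Azuma–Hoeffding inequality, except with probability $\exp(-\bar n/C)$,

$$
\#\{\text{atypical far queries}\}\le\delta c\gamma\bar n/4.\tag{15}
$$

Next define

$$
\bar S=\sum_{i\ \rm far}\chi_i\big(u_i-(1-\delta)c\,e_i\big)\xi_i^{\mathsf T},\qquad\text{so that}\qquad S-\bar S=\sum_{i\ \rm far}\chi_i(z_i-\zeta_i)\xi_i^{\mathsf T}.
$$

Given the past, $\chi_i$ depends only on $z_i+\zeta_i$, which is independent of $z_i-\zeta_i$. Each entry of $S-\bar S$ is thus a sum of conditionally centered Gaussian terms of variance at most $2$. Its absolute value exceeds $a$ with probability at most $2\exp(-a^2/(4\bar n))$.

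The nuclear norm is at most the sum of the absolute entries. Therefore

$$
\|S-\bar S\|_*\le\mathcal E\triangleq\frac{\delta c\gamma\bar n}{10\kappa\|B\|},\tag{16}
$$

except with probability $2N^2\exp(-\bar n/(CN^4\kappa^2\|B\|^2))$. Recall that $\bar n/\|B\|^2\ge2j/3$. By a union bound, outside an event of probability $\pi_j$, (15) and (16) hold for all the lattice points under consideration. In particular, they hold for the point that the algorithm selects.

In parts 3–5 we work outside this event and assume that the epoch is regular and fails. Each use of "large $j$" is covered by the lower bound on $j$ in the lemma.

**3) Many hints are false.** Take $B\hat w$ as the target of the search. It lies in the input ball, because $\|w_j-\hat w\|\le2\kappa D_j+3\kappa D_j'\le3\kappa D_j$.

Suppose that at most $\delta n_j=\gamma\bar n$ hints are false. For large $j$, Lemma 2 and (14) give

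$$
\|w'-w^*\|\le\big(15\kappa\sqrt{3j}\,2^{-j}+3\kappa2^{-2j^2}\big)D_{j+1}\le D_{j+1}.
$$

In particular, $w'$ is not reset. All probes of Step 2 exit, and later probes do not increase $F$. By Lemma 3(b),

$$
F(w_{j+1})\le F(w^*)+\big(\tfrac12-3\kappa^2\big)LD_{j+1}^2<F(w^*)-2\kappa^2LD_{j+1}^2.
$$

This contradicts smoothness, since $\|w_{j+1}-w^*\|\le2\kappa D_{j+1}$. So more than $\gamma\bar n$ hints are false. By (15), at least $\gamma\bar n/2$ of them come from typical far queries.

**4) The replies contradict $B$.** We have

$$
\langle\bar S,B\rangle=\sum_{i\ \rm far}\chi_i\big(\langle u_i,e_i\rangle-(1-\delta)c\big).
$$

The terms are of three kinds.

- A typical query with a false hint has $\langle y_i,e_i\rangle<\psi\|y_i\|\le(1-3\delta)c$. Hence $\chi_i=1$, and its term is at most $-\delta c$.
- Any other typical query has a nonpositive term, since $\chi_i=1$ forces $\langle u_i,e_i\rangle<(1-\delta)c$.
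- An atypical query has a term of at most $1$.

Consequently $\langle\bar S,B\rangle\le-\delta c\gamma\bar n/4$, and (16) gives $\langle S,B\rangle<0$. The first kind of term also shows that

$$
Z\triangleq\sum_{i\ \rm far}\chi_i\|\xi_i\|\ge\frac{\gamma\bar n}{2\|B\|},\qquad\text{and so}\qquad\mathcal E\le\frac{\delta cZ}{5\kappa}.\tag{17}
$$

**5) The replies agree with $A$.** By Lemma 2, $\|p_i-w^*\|\le(36\sqrt{3j}/\psi+2)\kappa D_j\le r_*$ for large $j$.

Minimality of $n_j$ gives $\rho^{n_j}\ge\rho\,2^{-2j^2}$ for $j\ge2$. Every radius $r_i$ is at least $3\kappa\|B\|D_j\rho^{n_j}$. So a far query has $\|p_i-\hat w\|\ge3\delta\kappa\rho\,2^{-2j^2}D_j$. By (14), for large $j$,

$$
\|\hat w-w^*\|\le\frac{2^{-j^2}}{\delta\rho}\|p_i-\hat w\|\le\frac{\delta c}{8\kappa}\|p_i-\hat w\|.
$$

Combining this with (6) yields

$$
\|\nabla F(p_i)-A(p_i-\hat w)\|\le\frac{\delta c\mu}4\|p_i-\hat w\|\le\frac{\delta c}4\|A(p_i-\hat w)\|.
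$$

By (2), it follows that $\langle u_i,A\xi_i\rangle\ge(1-\delta/2)c\|A\xi_i\|$. Since $\langle e_i,A\xi_i\rangle\le\|A\xi_i\|$, we obtain $\langle\bar S,A\rangle\ge\delta c\mu Z/2$. Now (16) and (17) give

$$
\langle S,A\rangle\ge\tfrac12\delta c\mu Z-L\mathcal E\ge\tfrac3{10}\delta c\mu Z,\qquad\|S\|_*\le2Z+\mathcal E\le3Z.
$$

This proves (7).

**6) Counting failures.** Consider a time at which $U$ epochs with $j\ge j_0$ have failed. Each of them raised $\langle W,A\rangle$ by at least $\delta c\mu/10$. Each earlier epoch lowered it by at most $L$. By (13) and $\|A\|_F\le L\sqrt N$,

$$
\frac{\delta c\mu}{10}U-Lj_0\le\langle W,A\rangle\le L\sqrt{3N(j_0+U)}.
$$

Hence $j_0+U\le C(\kappa j_0+N\kappa^2)$. ∎

## Appendix E: Proofs of Theorems 1 and 2

Since $\rho\le\beta^{(1-\delta)m}$, Step 1 of epoch $j$ uses $Rmn_j\le Rm+(j^2+j)\Lambda^{-1}\ln4$ rounds. The searches of epochs $1,\dots,J$ therefore use at most

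$$
\Lambda^{-1}\ln\big(D_1^2/D_{J+1}^2\big)+C(1+\nu)J^2\tag{18}
$$

rounds in total. Step 2 uses at most $C\kappa^4$ probe steps per epoch.

**Proof of Theorem 1.** By Lemma 3 and the Borel–Cantelli lemma, almost surely only finitely many probe steps are unreliable. Since $F$ is bounded below, Lemma 3(b) then shows that every settling terminates. For all large $j$, Lemma 3(a) places $w_j$ within $2\kappa D_j$ of a stationary point $w_j^*$.

We first show that $w_j^*$ is eventually constant. For large $j$, the point $w'$ lies within $5\kappa D_j\le d/2$ of $w_j^*$, and probes do not increase $F$. Hence $F(w_{j+1}^*)\le F(w_j^*)+o(1)$. Because $\mathcal W^*$ is finite, $F(w_j^*)$ is eventually nonincreasing, and thus eventually constant.

Suppose that $w_{j+1}^*\ne w_j^*$. The exiting probes of epoch $j$ then form a path across the shell $d\le\|w-w_j^*\|\le2d$, on which $\|\nabla F\|\ge\mu d$. The steps starting in this shell have total length at least $d/2$. Lemma 3(b) gives

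$$
F(w_{j+1}^*)\le F(w_j^*)-\omega\mu d^2/4+o(1),
$$

which is impossible for large $j$.

So all late epochs are regular with the same $w^*$. Since $\sum_j\pi_j<\infty$, Lemma 4 and the Borel–Cantelli lemma show that only finitely many epochs fail. The probes through epoch $J$ thus use $O(J\ln J)$ rounds.

If round $T$ falls in epoch $J$, then (18) gives $\ln D_J^2\le-\Lambda T+O(J^2)$. Also $T\ge\sum_{j<J}2j^2$, so $J^2=O(T^{2/3})$. Since $\|\bar w^{(T)}-w^*\|\le2\kappa D_J$ for large $T$, (8) follows. ∎

**Proof of Theorem 2.** With probability at least $1-\sum_i\alpha/(4i^2)\ge1-\alpha/2$, all probe steps are reliable. On this event every epoch is regular, and $F(w_j)-F(w^*)\le2L\kappa^2D_j^2$ for all $j$.

Let $J$ be the least integer with $\ln(D_1^2/D_{J+1}^2)\ge\ell$. Then $J\le C\ell^{1/3}$, and all outputs from the end of epoch $J$ onward have gap at most $\varepsilon$. By (18), the searches up to that time use at most $\ell/\Lambda+C(1+\nu)\ell^{2/3}$ rounds.

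Every settling at a radius $D$ starts with a gap of at most $\frac L2(5\kappa D)^2$. Indeed:

- The initial settling starts within $D_1$ of $w^*$.
- The first settling of Step 3 starts at a value of at most $F(w')$, and $\|w'-w^*\|\le5\kappa D_j$.
- Each later settling starts within $4\kappa D$ of $w^*$.

By Lemma 3(b), a settling therefore takes at most $C\kappa^3$ probes, or $C\kappa^4$ probe steps. If $U$ of the first $J$ epochs fail, there are at most $C\kappa^4(J+UJ^2)$ probe steps. Since $U\le J$, this is at most $C\kappa^4\ell$.

Under Assumption 4, choose

$$
j_0=\big\lceil C\big(N^5\kappa^2\ln(2N\kappa/\alpha)+\ln^+(D_1/r_*)\big)\big\rceil,
$$

with $C$ large enough that Lemma 4 applies and $\sum_{j\ge j_0}\pi_j\le\alpha/2$. Outside a further event of probability $\alpha/2$, we get $U\le C\kappa j_0$. The number of probe steps is then also at most $CQ\ell^{2/3}$.

In either case there are at most $CX$ probe steps. Each uses at most $C(1+\nu)\ln(2X/\alpha)$ rounds, which proves (9). ∎

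## Appendix F: Proof of Theorem 3

At a broadcast point $w$, put $e=(w-w^*)/\|w-w^*\|$, using a fixed unit vector if $w=w^*$. Draw $v$ uniformly from the centered ball of radius $\sin\theta$ in $e^\perp$, afresh in each round. All devices send

$$
x=\sqrt{1-\|v\|^2}\,e+v.
$$

This is a unit vector satisfying Assumption 2. For $w\ne w^*$, it is the normalization of $\|\nabla F(w)\|\,x/\mathbb E\langle x,e\rangle$, whose mean is $\nabla F(w)$.

Since all devices send the same vector, the ES can simulate any smaller amplification factors from full power. It scales the received signal down and adds independent Gaussian noise. We may thus assume that it observes $y=x+z$ with $z\sim\mathcal N(0,\nu I/N)$.

Let $p(y\mid e)$ be the density of $y$, and let $\varphi$ be the density of $\mathcal N(0,(1+\nu)I/N)$. Put

$$
\iota_t=\ln\frac{p(y^{(t)}\mid e^{(t)})}{\varphi(y^{(t)})}.
$$

By rotational symmetry, the conditional law of $\iota_t$ does not depend on $e^{(t)}$. So the $\iota_t$ are independent and identically distributed under every policy. They are integrable, since $|\ln p(y\mid e)|$ grows at most quadratically in $\|y\|$. As $\mathbb E\|y\|^2=1+\nu$, their mean is

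$$
\mathcal I=\frac N2\ln\frac{2\pi\mathrm e(1+\nu)}N-\mathsf h(y\mid e),
$$

where $\mathsf h$ denotes differential entropy.

Split $z$ into $z_\parallel$ along $e$ and $z_\perp$ in $e^\perp$. The chain rule gives $\mathsf h(y\mid e)\ge\mathsf h(v+z_\perp)+\mathsf h(z_\parallel)$. The entropy power inequality [20] states that $\mathrm e^{2\mathsf h(Y+Y')/n}\ge\mathrm e^{2\mathsf h(Y)/n}+\mathrm e^{2\mathsf h(Y')/n}$ for independent $Y,Y'$ with densities in $\mathbb R^n$. With $n=N-1$, it yields

$$
\exp\Big(\frac{2\,\mathsf h(v+z_\perp)}{N-1}\Big)\ge\frac{2\pi\mathrm e}N\big(\lambda_N\sin^2\theta+\nu\big).
$$

For $\theta=0$, this holds directly, with equality. Since $\mathsf h(z_\parallel)=\frac12\ln(2\pi\mathrm e\nu/N)$, we conclude that $\mathrm e^{-2\mathcal I/N}\ge q_N(\theta)$.

Now draw $w^*$ uniformly from the unit ball. If the observations were independent samples from $\varphi$, the output would be independent of $w^*$. It would then lie within $r$ of $w^*$ with probability at most $r^N$. A change of measure gives, for every $\tau>0$,

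$$
\Pr\Big\{\|\bar w^{(T)}-w^*\|\le r,\ \ \sum_{t\le T}\iota_t\le T(\mathcal I+\tau)\Big\}\le\mathrm e^{T(\mathcal I+\tau)}r^N.
$$

Take $r^N=\mathrm e^{-T(\mathcal I+2\tau)}$, so that the right-hand side is summable in $T$. By the strong law of large numbers, the condition on $\sum_t\iota_t$ holds almost surely for all large $T$. The Borel–Cantelli lemma then gives

$$
\liminf_{T\to\infty}\|\bar w^{(T)}-w^*\|^{2/T}\ge\mathrm e^{-2(\mathcal I+2\tau)/N}\quad\text{almost surely.}
$$

Letting $\tau\downarrow0$ along a sequence and applying Fubini's theorem proves (10). ∎
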